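\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{ass}{Assumption}
\newtheorem{exam}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fsc}{\mathcal{F}_{\mathrm{sc}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{The Cost of Approximate Shapley Fairness for Budget-Balanced Data Valuation in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning needs payments that data owners accept as fair. Since the Shapley value is expensive, Fan et al. [ICDE, 2022] proposed $\epsilon$-Shapley fairness, in which Shapley's requirements hold only up to an error $\epsilon$. We determine what this relaxation saves in the worst case, for valuation rules that see only the utilities of coalitions and approximately distribute the total utility. Let there be $N$ clients, and let $\epsilon=\delta/N$ with $\delta$ between $N^{-1/6}$ and a small constant. Suppose the test loss is Lipschitz and smooth and the updates have bounded total length. Then fairness requires coalitions of $\Theta(1/\delta)$ clients, and $N^{\Theta(1/\delta)}$ utility evaluations if the rule is deterministic. For approximating the Shapley value within $\epsilon$, these costs are $\Theta(\delta^{-2}\log^2N)$ and $N^{\Theta(1/\delta^2)}$. Without smoothness, the deterministic costs of the two tasks are $N^{\Theta(1/\delta^2)}$ and $2^{\Theta(N)}$. For randomized rules the saving in evaluations disappears. Both tasks take $\Theta(N/\delta^2)$ evaluations for smooth losses, the same up to a factor $\log^2N$ for Lipschitz losses, and $\Theta(N^2/\delta^2)$ for arbitrary bounded utilities. The lower bounds cover nonlinear and adaptive rules, including those based on matrix completion. In the smooth case they hold for strongly convex losses and utility matrices of rank one.
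\end{abstract}

\begin{IEEEkeywords}
contribution evaluation, fairness, federated learning, query complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

In horizontal federated learning, data owners (clients) train a shared model while their samples stay with them~\cite{mcmahan}. A client has reason to take part only if it is rewarded fairly. The usual standard is the Shapley value~\cite{shapley}, the only valuation that satisfies symmetry, zero element, additivity and balance. It depends on the utility of every coalition of clients. A server can afford few utility evaluations, and it often hears from only a few clients at a time.

The federated Shapley value (FedSV) of Wang \textit{et al.}~\cite{wang} uses only the clients selected in each round. Fan \textit{et al.}~\cite{fan} showed that it can pay identical clients very differently. They introduced \emph{$\epsilon$-Shapley fairness} as an attainable goal, and pursued it by completing the low-rank matrix of utilities indexed by rounds and coalitions. The resulting measure, ComFedSV, is approximately fair provided the completion is accurate.

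This guarantee and the later one of Zhou \textit{et al.}~\cite{zhou} are both proved by showing that the output is close to the Shapley value. They leave open the question that motivates the relaxation: \emph{how much does approximate fairness cost, and is it cheaper than approximating the Shapley value?}

Lower bounds for Shapley estimation do not answer this question. A fair rule need not estimate anything, and on the utilities that arise in training it can be far from the Shapley value (Example~\ref{ex:far}). It may also be nonlinear and adaptive. We therefore work from the fairness requirements themselves. We show that every approximately fair rule behaves, on a family of test games, like a system of weights on coalitions. These weights obey an approximate conservation law, which forces them to spread over many coalitions.

Table~\ref{tab:main} gives the answer. It concerns rules that access only coalition utilities. We add approximate balance to the definition of~\cite{fan}, because otherwise paying nobody would be fair. Our contributions are as follows.

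\begin{enumerate}
\item For Lipschitz test losses we give fair rules that use small coalitions. For smooth losses, one sampling rule is optimal in both coalition size and number of evaluations (Theorem~\ref{thm:upper}).
\item We prove matching lower bounds for all fair rules (Theorem~\ref{thm:lower}). This is our main result. One gap, a factor $\log^2N$, remains for randomized rules with nonsmooth losses.
\item We determine the corresponding costs of approximating the Shapley value (Theorem~\ref{thm:acc}). For Lipschitz losses and fixed $N\epsilon$, deterministic fairness takes polynomially many evaluations and deterministic approximation takes exponentially many.
\item We show that low rank and one round of full participation do not circumvent the bounds on coalition size, even for strongly convex losses (Corollary~\ref{cor:completion}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Worst-case costs for $\epsilon=\delta/N$ with $N^{-1/6}\le\delta\le\delta_0$. The symbol $\tilde\Theta$ hides a factor $\log^2N$ in the upper bound.}
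\label{tab:main}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llccc}
\hline
Class & Goal & Coalition size (width) & Deterministic evaluations & Randomized evaluations\\
\hline
Smooth loss, $\F_2$ & fair & $\Theta(1/\delta)$ & $N^{\Theta(1/\delta)}$ & $\Theta(N/\delta^2)$\\
 & accurate & $\Theta(\delta^{-2}\log^2N)$ & $N^{\Theta(1/\delta^2)}$ & $\Theta(N/\delta^2)$\\
\hline
Lipschitz loss, $\F_1$ & fair & $\Theta(1/\delta^2)$ & $N^{\Theta(1/\delta^2)}$ & $\tilde\Theta(N/\delta^2)$\\
 & accurate & $\Theta(N)$ & $2^{\Theta(N)}$ & $\tilde\Theta(N/\delta^2)$\\
\hline
Bounded utility, $\F_0$ & either & $\Theta(N)$ & $2^{\Theta(N)}$ & $\Theta(N^2/\delta^2)$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:fl} and~\ref{sec:fair} define the utility classes, fairness and the costs. Section~\ref{sec:upper} constructs fair rules, and Section~\ref{sec:lower} presents the lower bounds and the comparison with accuracy. The proofs are in the appendices.

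\section{Related Work}\label{sec:related}

\subsection{Approximating the Shapley Value}
Data valuation by the Shapley value was developed by Ghorbani and Zou~\cite{ghorbani} and Jia \textit{et al.}~\cite{jia}. Our upper bounds build on known ideas. Maleki \textit{et al.}~\cite{maleki} stratify by coalition size. Watson \textit{et al.}~\cite{watson} and Wei \textit{et al.}~\cite{wei} concentrate on small coalitions. Tamine \textit{et al.}~\cite{tamine} expand marginal contributions to first order for smooth utilities. The distribution of sizes that we use for bounded utilities appears in Li and Yu~\cite{li}. Lower bounds for approximating power indices were proved by Bachrach \textit{et al.}~\cite{bachrach}; they assume that the output is close to the index.

\subsection{Approximating the Fairness Requirements}
The closest works are~\cite{fan} and~\cite{zhou}. Zhou \textit{et al.} ask for the smallest sampling budget that gives approximate fairness, and they prove upper bounds. Their notion omits additivity and balance, so our lower bounds do not apply to it directly.

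For exact requirements, Weber~\cite{weber} showed that linear values which respect dummy players are weighted sums of marginal contributions, and he expressed balance as a condition on the weights. Proposition~\ref{prop:weights} is an approximate counterpart on a restricted domain. It relies on the theorem of Kalton and Roberts on nearly additive set functions~\cite{kalton}; see also~\cite{feige}. Restoring balance by an equal split of the remainder is a standard normalization~\cite{ruiz}.

\section{Federated Learning}\label{sec:fl}

Let $I=\{1,\dots,N\}$ be the set of clients. A \emph{game} is a function $v:2^I\to\R$ with $v(\emptyset)=0$. For $i\notin S$ we write $S+i=S\cup\{i\}$ and $\Delta_iv(S)=v(S+i)-v(S)$. Let $\Delta_i^kv$ be the average of $\Delta_iv(S)$ over the $k$-element subsets $S$ of $I\setminus\{i\}$. The Shapley value is
\[
\phi_i(v)=\frac1N\sum_{k=0}^{N-1}\Delta_i^kv.
\]
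We put $H_m=\sum_{k=1}^m1/k$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Training starts from a model $w^1$ and lasts $T$ rounds. In round $t$, client $i$ turns the global model $w^t$ into a local model $w_i^{t+1}$. In \texttt{FedAvg} with one local step, $w_i^{t+1}=w^t-\eta^t\nabla F_i(w^t)$, where $F_i$ is the client's loss. Our upper bounds allow any local procedure. Let $w_S^{t+1}$ be the average of the local models of $S$. The server selects a set $I_t$ and takes $w^{t+1}=w_{I_t}^{t+1}$. Given a test loss $\ell$, we follow~\cite{wang,fan} and define
\[
U_t(S)=\ell(w^t)-\ell(w_S^{t+1}),\qquad U_t(\emptyset)=0,\qquad U=\sum_{t=1}^TU_t.
\]
The numbers $U_t(S)$ form the \emph{utility matrix}, and the game $U$ is the \emph{utility} of the run. The length of the updates in round $t$ is $r_t=\max_i\|w_i^{t+1}-w^t\|$.

\begin{defi}[Utility classes]
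Let $\cB$ be the closed ball of radius $4$ around $w^1$.
\begin{itemize}
\item $\F_0$ consists of all games with values in $[-4,4]$.
\item $\F_1$ consists of the utilities of all runs, in any dimension and with any $T$, for which $\sum_tr_t\le4$ and $\ell$ is $1$-Lipschitz on $\cB$.
\item $\F_2$ is defined like $\F_1$, with the further condition that $\ell$ is $1$-smooth, that is, $\nabla\ell$ is $1$-Lipschitz.
\end{itemize}
\end{defi}

All models in these runs lie in $\cB$, and no convexity is assumed. Our hard instances come from a single run.

\begin{exam}[A strongly convex run]\label{ex:run}
Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$, and set
\[
F_i(w)=\tfrac12(w-e_0)^\top A_i(w-e_0)+\langle e_0-e_i,w\rangle,\qquad
A_i=\tfrac32\,\mathrm{Id}-\tfrac12(e_0e_i^\top+e_ie_0^\top).
\]
The eigenvalues of $A_i$ lie in $[1,2]$. Run two rounds of \texttt{FedAvg} from $w^1=-e_0$ with step size $1$. In the first round every local model is $e_0$. In the second, the local model of client $i$ is $e_i$. If $\ell(-e_0)=\ell(e_0)$, the first row of the utility matrix is zero, so its rank is at most one, and
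\[
U(S)=\ell(x_\emptyset)-\ell(x_S),\qquad\text{where}\quad x_\emptyset=e_0,\quad x_S=\frac1{|S|}\sum_{i\in S}e_i\ \ (S\ne\emptyset).
\]
Let $\Fsc$ consist of the utilities obtained from such test losses that are $\frac1{200}$-strongly convex, $1$-smooth, and $1$-Lipschitz on $\cB$. Then $\Fsc\subseteq\F_2\subseteq\F_1\subseteq\F_0$.
\end{exam}

\section{Approximate Fairness and Its Cost}\label{sec:fair}

A \emph{rule} $\psi$ evaluates a given game $U$ at adaptively chosen coalitions and outputs a vector $\psi(U)\in\R^N$. Its computation is unrestricted. It may use a random seed, in which case its outputs are assumed integrable. We measure two costs. The first is the worst-case number of evaluations. The second is the \emph{width}: the least $m\ge1$ such that every coalition the rule evaluates, other than $I$, has at most $m$ members. Thus a rule of any width may know the budget $U(I)$.

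\begin{defi}[Fair and accurate rules]\label{def:fair}
A rule is \emph{$\epsilon$-fair} on a class $\F$ if the following hold for all $U,V\in\F$ and $i,j\in I$.
\begin{enumerate}
\item \textbf{Symmetry.} If $U(S+i)=U(S+j)$ for all $S\subseteq I\setminus\{i,j\}$, then $\E|\psi_i(U)-\psi_j(U)|\le\epsilon$.
\item \textbf{Zero element.} If $i$ is \emph{null} in $U$, meaning $\Delta_iU\equiv0$, then $\E|\psi_i(U)|\le\epsilon$.
\item \textbf{Additivity.} If $U+V\in\F$, then $\E|\psi_i(U+V)-\psi_i(U)-\psi_i(V)|\le\epsilon$, with the same seed in all three terms.
\item \textbf{Balance.} $\E\bigl|\sum_{l\in I}\psi_l(U)-U(I)\bigr|\le N\epsilon$.
\end{enumerate}
It is \emph{$\epsilon$-accurate} on $\F$ if $\E|\psi_i(U)-\phi_i(U)|\le\epsilon$ for all $U\in\F$ and $i\in I$.
\end{defi}

For deterministic rules, the first three requirements are the $\epsilon$-Shapley fairness of~\cite{fan}, with the two-sided zero element bound that is proved there. For randomized rules the absolute values stand inside the expectations. Equal expected payments are therefore not enough, which is the objection that~\cite{fan} raises against FedSV. Every $\epsilon$-accurate rule is $3\epsilon$-fair. In particular, ComFedSV is approximately balanced whenever its completion is accurate.

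\begin{obs}[Two trivial regimes]
Without balance, the rule $\psi=0$ is exactly fair. With balance, the equal split $\psi_i(U)=U(I)/N$ is $(4/N)$-fair on $\F_0$ and uses one evaluation.
\end{obs}

The tolerance should therefore be measured against the equal share $1/N$. Theorems~\ref{thm:upper}--\ref{thm:acc} use the following range, which also ensures that $N$ is large.

\begin{ass}[Tolerance]\label{ass:range}
We have $\epsilon=\delta/N$ with $N^{-1/6}\le\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant.
\end{ass}

\section{Fair Valuation from Small Coalitions}\label{sec:upper}

\subsection{The Truncated Value}
Let $\bar U_m$ be the average of $U$ over coalitions of size $m$. For $1\le m\le N$, define
\begin{equation}\label{eq:trunc}
\psi_i^m(U)=\frac1N\sum_{k=0}^{m-1}\Delta_i^kU+\frac{U(I)-\bar U_m}{N}.
\end{equation}
For a fixed utility matrix, the first term is the expectation of FedSV when each $I_t$ is a uniform set of $m$ clients. Also $\psi^N=\phi$.

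\begin{prop}[Fairness of truncation]\label{prop:trunc}
The rule $\psi^m$ satisfies symmetry, additivity and balance exactly. Let $i$ be null in the utility of a run. Then
\[
|\psi_i^m(U)|\le\frac{L_1\sum_tr_t}{N\sqrt m}\ \text{ if $\ell$ is $L_1$-Lipschitz},\qquad
|\psi_i^m(U)|\le\frac{L_2\sum_tr_t^2}{2Nm}\ \text{ if $\ell$ is $L_2$-smooth},
\]
where either property is needed only on a convex set containing the models of the run.
\end{prop}

\begin{exam}[Fair but not accurate]\label{ex:far}
Take one round with $w^1=0$ and $\ell(w)=-w$ on $\R$. Client $1$ returns the model $1$ and the others return $0$. Then $\psi^m_1(U)=H_m/N$, while $\phi_1(U)=H_N/N$. For fixed $m$ the ratio tends to zero, although $\psi^m$ is $\frac8{mN}$-fair on all of $\F_2$.
\end{exam}

\subsection{Estimating the Truncated Value}
The rule $\hat\psi^{m,M}$ repeats the following steps independently, $M$ times for each client $i$.
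\begin{enumerate}
\item Draw a uniform $(m-1)$-subset $R$ of $I\setminus\{i\}$ and set $a=m\,\Delta_iU(R)$.
\item Draw $k\in\{0,\dots,m-1\}$ with probability $\pi_k\propto(k+1)^{-3/2}$, and then a uniform $k$-subset $S$ of $I\setminus\{i\}$.
\item Record $Z=aH_m+\pi_k^{-1}\bigl(\Delta_iU(S)-\frac a{k+1}\bigr)$.
\end{enumerate}
Let $s_i$ be the mean of the $M$ values $Z/N$. The output is $\hat\psi_i^{m,M}=s_i+(U(I)-\sum_js_j)/N$. The rule has width at most $m$ and uses at most $4MN+1$ evaluations. It is exactly additive and balanced for every seed.

\begin{prop}[Sampling error]\label{prop:sample}
For $U\in\F_2$ we have $\E|\hat\psi_i^{m,M}(U)-\psi_i^m(U)|\le C/(N\sqrt M)$.
\end{prop}

\begin{theorem}[Fair rules]\label{thm:upper}
Under Assumption~\ref{ass:range}, the following $\epsilon$-fair rules exist.
\begin{enumerate}
\item On $\F_2$, a deterministic rule with width $O(1/\delta)$ and $N^{O(1/\delta)}$ evaluations.
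\item On $\F_2$, a randomized rule with width $O(1/\delta)$ and $O(N/\delta^2)$ evaluations.
\item On $\F_1$, a deterministic rule with width $O(1/\delta^2)$ and $N^{O(1/\delta^2)}$ evaluations.
\end{enumerate}
\end{theorem}

\section{Lower Bounds for Fair Valuation}\label{sec:lower}

We first pass from losses to a combinatorial class of games. We then describe the fair rules on that class and derive the lower bounds.

\subsection{From Losses to Games}
For an integer $K\ge1$, let $\cL_K$ consist of the games that are constant on coalitions of size at least $K+2$ and satisfy $|\Delta_iv(S)|\le2$ for all $i$ and $S$.

\begin{prop}[Reduction]\label{prop:reduce}
Let $(\F,\alpha)$ be $(\F_1,1)$ or $(\Fsc,2)$. Every $\epsilon$-fair rule on $\F$ yields a $\tau$-fair rule on $\cL_K$ with $\tau=CK^{1+\alpha/2}\epsilon$. Neither cost increases, and a deterministic rule stays deterministic.
\end{prop}

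The delicate requirement here is the zero element. Adding a client moves the averaged model, so we need a strongly convex loss for which this move never changes the utility.

\subsection{The Structure of Fair Rules}
In this subsection $1\le K\le N/2$, and $\cD$ is either $\cL_K$ or $\cL_K\cap\F_0$. A game $v\in\cD$ is \emph{$i$-simple} if $\Delta_iv(S)\in\{-1,0,1\}$ for $|S|<K$ and $\Delta_iv(S)=0$ for $|S|\ge K$. For a set function $P$, write $\Delta_+P(S)=\sum_{j\notin S}\Delta_jP(S)$.

\begin{prop}[Common weights]\label{prop:weights}
Let $\beta\in\{0,1\}$. Suppose a map $\psi:\cD\to\R^N$ satisfies symmetry, zero element and additivity within $\tau$, and $|\sum_i\psi_i(v)-\beta v(I)|\le N\tau$ for all $v\in\cD$. Then there are real weights $p(S)$, vanishing for $|S|\ge K$, with two properties. For every $i$ and every $i$-simple $v$,
\begin{equation}\label{eq:repr}
\Bigl|\psi_i(v)-\sum_{S\not\ni i}p(S)\Delta_iv(S)\Bigr|\le C\tau.
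\end{equation}
For every $P\in\cD$ with $|\Delta_jP(S)|\le\one[|S|<K]$ for all $j$ and $S$,
\begin{equation}\label{eq:conserve}
\Bigl|\sum_Sp(S)\Delta_+P(S)-\beta P(I)\Bigr|\le CN\tau.
\end{equation}
\end{prop}

The constants do not depend on the number of coalitions. We use the conservation law~\eqref{eq:conserve} twice. The first use shows that a fair rule must be accurate on certain test games, even though it can be inaccurate elsewhere. For an $i$-simple $v$ and $S\not\ni i$, put
\[
W(S)=\sum_{k=|S|}^{K-1}\operatorname{avg}\bigl\{\Delta_iv(R):S\subseteq R\subseteq I\setminus\{i\},\ |R|=k\bigr\},\qquad\Lambda_i(v)=\max_{S\not\ni i}|W(S)|.
\]

\begin{prop}[Accuracy on test games]\label{prop:local}
If a possibly randomized rule $\psi$ is $\tau$-fair on $\cD$ and $v$ is $i$-simple, then
$\E|\psi_i(v)-\phi_i(v)|\le C\tau(1+\Lambda_i(v))$.
\end{prop}

The second use concerns deterministic rules. If such a rule evaluates few coalitions, each of them has a short description. We build a game from the size of a coalition minus its description length. This game gains a large total utility, but it gains very little where the weights are concentrated, contrary to~\eqref{eq:conserve}.

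\subsection{The Cost of Fairness}
\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{ass:range} hold, and let $\psi$ be an $\epsilon$-fair rule on $\F$, possibly randomized, with width $m$ and at most $Q$ evaluations.
\begin{enumerate}
\item If $\F=\Fsc$, then $m\ge c/\delta$ and $Q\ge cN/\delta^2$. If $\psi$ is deterministic, $Q\ge N^{c/\delta}$.
\item If $\F=\F_1$, then $m\ge c/\delta^2$ and $Q\ge cN/\delta^2$. If $\psi$ is deterministic, $Q\ge N^{c/\delta^2}$.
\item If $\F=\F_0$, then $m\ge\lfloor N/2\rfloor$ and $Q\ge cN^2/\delta^2$. If $\psi$ is deterministic, $Q\ge c\,2^N/\sqrt N$.
\end{enumerate}
\end{theorem}

Part 1 asks for fairness only among strongly convex test losses for one fixed training run. Part 3 shows an abrupt transition for bounded utilities. One evaluation suffices at $\epsilon=4/N$, whereas $\Omega(N^2)$ are necessary at $\epsilon=\delta_0/N$.

\subsection{Comparison with Accuracy}
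\begin{theorem}[Cost of accuracy]\label{thm:acc}
Under Assumption~\ref{ass:range}, the least width and the least numbers of evaluations of $\epsilon$-accurate rules on $\F_2$, $\F_1$ and $\F_0$ are those in Table~\ref{tab:main}. The lower bounds for $\F_2$ already hold on $\Fsc$.
\end{theorem}

The randomized estimators of Theorem~\ref{thm:acc}, run with accuracy $\epsilon/3$, supply the remaining upper bounds for fairness in the table. The width bounds also limit what matrix completion can achieve.

\begin{cor}[Limits of completion]\label{cor:completion}
Let $1\le m\le N/4$. Suppose a method sees only the whole first row of the utility matrix, the later entries with $|S|\le m$, and $U(I)$. If it is $\epsilon$-fair on $\Fsc$, then $\epsilon\ge c/(mN)$. If it is $\epsilon$-accurate on $\Fsc$, then $\epsilon\ge c\log\bigl(\frac N{2m}\bigr)/(N\sqrt m)$.
\end{cor}

This covers ComFedSV with $m$ selected clients per round after a first round in which everyone is heard, for any rank parameter and any solver. The matrices involved have rank at most one. Hence accurate completion, which~\cite{fan} takes as a hypothesis, does not follow from low rank and that participation pattern.

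\section{Conclusion and Future Directions}
For Lipschitz or smooth test losses, relaxing accuracy to fairness allows much smaller coalitions and much cheaper deterministic rules. It does not reduce the number of evaluations that randomized rules need, apart from a possible factor $\log^2N$ in the nonsmooth case.

Besides that factor, the range $\delta<N^{-1/6}$ is not treated here. Our rules choose their coalitions freely, so they are not protocols that use a single selected set in each round. Our lower bounds concern the worst case and do not cover methods that inspect gradients or the test loss directly. Whether such access makes fairness cheaper is a natural next question.

\appendices

\section{Proofs for Propositions~\ref{prop:trunc} and~\ref{prop:sample} and Theorem~\ref{thm:upper}}

We use the following standard fact. If $k$ vectors are drawn without replacement from a finite family in a ball of radius $r$, then their average is unbiased for the mean of the family and has mean squared error at most $r^2/k$.

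\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Symmetry and additivity are clear from~\eqref{eq:trunc}. Balance follows from $\sum_i\Delta_i^kU=N(\bar U_{k+1}-\bar U_k)$. A null client receives $(U(I)-\bar U_m)/N$, and
\[
U(I)-\bar U_m=\sum_t\E\bigl[\ell(w_S^{t+1})-\ell(w_I^{t+1})\bigr]
\]
for a uniform $m$-subset $S$. In the Lipschitz case, term $t$ has absolute value at most $L_1r_t/\sqrt m$. In the smooth case, expand $\ell$ at $w_I^{t+1}$. The linear part has mean zero, and the remainder has mean absolute value at most $L_2r_t^2/(2m)$.
\end{proof}

\begin{lemma}\label{lem:marginal}
For $U\in\F_2$ and $i\in I$ there is a number $z_i$ such that, for every $0\le k<N$ and a uniform $k$-subset $S$ of $I\setminus\{i\}$,
\[
\E\bigl((k+1)\Delta_iU(S)-z_i\bigr)^2\le\frac C{k+1}.
\]
\end{lemma}

\begin{proof}
Fix $t$ and drop the superscript $t+1$. Let $\bar w=w_{I\setminus\{i\}}$ and $z_{t,i}=-\langle\nabla\ell(\bar w),w_i-\bar w\rangle$. For $k=0$ we have $|\Delta_iU_t(\emptyset)-z_{t,i}|\le3r_t$. For $k\ge1$ we have $w_{S+i}-w_S=(w_i-w_S)/(k+1)$. Hence $(k+1)\Delta_iU_t(S)=-\langle\nabla\ell(\zeta),w_i-w_S\rangle$ for some $\zeta$ between $w_S$ and $w_{S+i}$, and
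\[
|(k+1)\Delta_iU_t(S)-z_{t,i}|\le2r_t\|\zeta-\bar w\|+\|w_S-\bar w\|\le(2r_t+1)\|w_S-\bar w\|+\frac{4r_t^2}{k+1}.
\]
Since $r_t\le4$, the $L^2$ norm of the left side is at most $Cr_t/\sqrt{k+1}$. Take $z_i=\sum_tz_{t,i}$ and apply the triangle inequality in $L^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
We have $\E[Z\mid a]=\sum_{k<m}\Delta_i^kU$. Write $Z-z_iH_m=(a-z_i)H_m+Y$, where $Y=\pi_k^{-1}(\Delta_iU(S)-\frac a{k+1})$. Lemma~\ref{lem:marginal} gives
\[
\E(a-z_i)^2H_m^2\le\frac{CH_m^2}m\le C,\qquad\E Y^2\le\sum_{k<m}\frac C{\pi_k(k+1)^3}\le C.
\]
So $\operatorname{Var}Z\le C$ and $\E|s_i-\E s_i|\le C/(N\sqrt M)$. Replacing each $s_j$ by $\E s_j$ turns the output into $\psi_i^m(U)$, so the error of the output is at most twice this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The rule $\psi^m$ uses $N^{O(m)}$ evaluations. On $\F_2$ take $m=\lceil16/\delta\rceil$. Since $\sum_tr_t^2\le16$, the rule is $(\epsilon/2)$-fair. With $M=\lceil C/\delta^2\rceil$ the sampling error is at most $\epsilon/2$. As $\psi^m$ is exactly symmetric, $\hat\psi^{m,M}$ is then $\epsilon$-fair. On $\F_1$ take $m=\lceil16/\delta^2\rceil$. In both cases $m\le N$ by Assumption~\ref{ass:range}.
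\end{proof}

\section{Proof for Proposition~\ref{prop:reduce}}\label{app:reduce}

All constructions use the run of Example~\ref{ex:run}. Write $d(S,R)=\|x_S-x_R\|$. For nonempty $S$ and $R$, expanding the square gives
\begin{equation}\label{eq:dist}
d(S,R)^2=\frac{|S\triangle R|}{|S|\,|R|}.
\end{equation}
If exactly one of the two sets is empty, then $d(S,R)\ge1$.

\begin{lemma}\label{lem:geometry}
Every $v\in\cL_K$ satisfies $|v(S)-v(R)|\le72K^2d(S,R)^2$ and $|v(S)-v(R)|\le30K^{3/2}d(S,R)$.
\end{lemma}

\begin{proof}
Let $K'=K+2\le3K$. Then $|v|\le2K'$. Assume $S\ne R$ and $|S|\le|R|$. If $|S|\ge K'$, the difference is zero. If $S\neq\emptyset$ and $|R|\le2K'$, it is at most $2|S\triangle R|\le8K'^2d^2$. In the remaining cases $d^2\ge1/(2K')$, using $d^2\ge1/|S|-1/|R|$ when $S\ne\emptyset$. The difference is then at most $4K'\le8K'^2d^2$. This proves the first bound. The second is its geometric mean with the bound $12K$.
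\end{proof}

Next we define the base losses. Let $\theta(y)=y^2/(1-y)$ on $[0,\frac12]$. Extend it by zero on the left and by its tangent line on the right. Then $\theta$ is convex and $16$-smooth, and $\theta(1)=2$. For $y=(y_0,\dots,y_N)$ put
\[
G(y)=\|y\|^2,\qquad G_i(y)=\|y\|^2+2y_0^2+\theta(y_i).
\]
Both are $2$-strongly convex, $18$-smooth and even in $y_0$. Let $q$ and $q_i$ be the utilities of the test losses $G/200$ and $G_i/200$. All clients are symmetric in $q$. Client $i$ is null in $q_i$. Indeed, $G_i(e_i)=3=G_i(e_0)$, and for $S\not\ni i$ of size $k\ge1$,
\[
G_i(x_{S+i})=\frac1{k+1}+\frac1{k(k+1)}=\frac1k=G_i(x_S).
\]

\begin{lemma}\label{lem:realize}
Let $u$ be a game, let $J>0$, and let $g_S$ be vectors orthogonal to $e_0$ with $g_\emptyset=0$. Suppose that for all $S$ and $R$,
\[
|u(S)-u(R)-\langle g_R,x_S-x_R\rangle|\le Jd(S,R)^2,\qquad\|g_S-g_R\|\le Jd(S,R).
\]
Put $\gamma=1/(3400J)$. Then $q+\gamma u$ and $q_i+\gamma u$ belong to $\Fsc$. So does the sum of any two games of these forms, with possibly different choices of $u$, including $u=0$.
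\end{lemma}

\begin{proof}
We use the interpolation theorem of Taylor, Hendrickx and Glineur~\cite{taylor}. Finitely many points $y_a$, values $f_a$ and gradients $h_a$ are interpolated by a convex $L$-smooth function if and only if, for all $a$ and $b$,
\[
f_a-f_b-\langle h_b,y_a-y_b\rangle\ge\frac1{2L}\|h_a-h_b\|^2.
\]
Start with the data $(x_S,u(S),g_S)$ and add the point $-e_0$ with value and gradient zero. The two hypotheses still hold, by reflection in the coordinate $y_0$. Now add the values and gradients of $2J\|y\|^2$. For two points at distance $d$, the left side above is at least $Jd^2$, and the gradients differ by at most $5Jd$. The theorem therefore applies with $L=13J$. Subtracting $2J\|y\|^2$ gives a $17J$-smooth function $f$ with $f(x_S)=u(S)$, $f(\pm e_0)=0$ and $\nabla f(-e_0)=0$.

The test losses $\frac1{200}(G-\frac f{17J})$ and $\frac1{200}(G_i-\frac f{17J})$ produce the required utilities. They take equal values at $\pm e_0$ and are $\frac1{200}$-strongly convex and $\frac{19}{200}$-smooth. Their gradients at $-e_0$ have norm at most $\frac6{200}$, so they are $\frac{82}{200}$-Lipschitz on $\cB$. A sum of two such losses also meets the conditions of Example~\ref{ex:run}.
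\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
A real $1$-Lipschitz function on a subset of a metric space has a $1$-Lipschitz extension~\cite{mcshane}. Applying this to the points $x_S$ and $-e_0$ shows that, for a game $u$,
\begin{equation}\label{eq:mcshane}
|u(S)-u(R)|\le d(S,R)\ \text{ for all }S,R\quad\Longrightarrow\quad u\in\F_1.
\end{equation}
For $\F_1$, take $\gamma=1/(30K^{3/2})$. By Lemma~\ref{lem:geometry}, the rule $\psi'(v)=\psi(\gamma v)/\gamma$ is $(\epsilon/\gamma)$-fair on $\cL_K$.

For $\Fsc$, Lemma~\ref{lem:realize} applies to every $v\in\cL_K$ with $g_S=0$ and $J=72K^2$. With its $\gamma$, define
\[
\psi'(v)=\frac{\psi(q+\gamma v)-\psi(q)}\gamma,
\]
using one seed for both terms. Since $q$ is known, neither cost increases. Symmetry holds within $2\epsilon/\gamma$ and balance within $2N\epsilon/\gamma$. Applying the additivity of $\psi$ to both sides of
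\[
(q+\gamma u)+(q+\gamma v)=q+\bigl(q+\gamma(u+v)\bigr)
\]
gives additivity within $2\epsilon/\gamma$. Finally, let $i$ be null in $v$. Apply additivity to both sides of
\[
(q+\gamma v)+q_i=q+(q_i+\gamma v),
\]
and the zero element requirement to $q_i$ and $q_i+\gamma v$. This gives $\E|\psi'_i(v)|\le4\epsilon/\gamma$.
\end{proof}

\section{Proofs for Propositions~\ref{prop:weights} and~\ref{prop:local}}

The Kalton--Roberts theorem~\cite{kalton} states the following. Let $X$ be finite, and let $f:2^X\to\R$ satisfy $f(\emptyset)=0$ and $|f(A\cup B)-f(A)-f(B)|\le\tau$ for disjoint $A$ and $B$. Then there is $p:X\to\R$ with $|f(A)-\sum_{x\in A}p(x)|\le45\tau$ for all $A$. The condition $f(\emptyset)=0$ can be dropped: the other condition gives $|f(\emptyset)|\le\tau$, and it remains true when $f(\emptyset)$ is reset to zero.

Let $X_i=\{S\subseteq I\setminus\{i\}:|S|<K\}$. For $g:X_i\to\{-1,0,1\}$, let $v_{i,g}$ be the game with $v_{i,g}(S+i)=g(S)$ for $S\in X_i$, and value zero elsewhere. It lies in $\cD$, is $i$-simple, and has $\Delta_iv_{i,g}=g$ on $X_i$.

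\begin{proof}[Proof of Proposition~\ref{prop:weights}]
\emph{Weights for one client.} Apply the Kalton--Roberts theorem to $A\mapsto\psi_i(v_{i,\one_A})$ on the subsets of $X_i$, and call the resulting weights $p_i$. Let $v$ be $i$-simple and $g=\Delta_iv$, with positive and negative parts $g_+$ and $g_-$. Since $v_{i,g}+v_{i,g_-}=v_{i,g_+}$, the number $\psi_i(v_{i,g})$ is within $91\tau$ of $\sum_Sp_i(S)g(S)$.

The game $v-v_{i,g}$ is $S\mapsto v(S\setminus\{i\})$. Its values and nonzero marginals are among those of $v$, and it agrees with $v$ on sizes above $K$. So it lies in $\cD$, and $i$ is null in it. Therefore
\begin{equation}\label{eq:own}
\Bigl|\psi_i(v)-\sum_{S\in X_i}p_i(S)\Delta_iv(S)\Bigr|\le93\tau.
\end{equation}

\emph{Comparing clients.} Fix $i\ne j$. Let $\sigma=\sgn(p_i-p_j)$ on $X_i\cap X_j$, and $\sigma=0$ elsewhere. Define $v(S)=\sigma(S\setminus\{i,j\})$ if $S$ meets $\{i,j\}$, and $v(S)=0$ otherwise. This game lies in $\cD$ and is both $i$-simple and $j$-simple, and the two clients are symmetric in it. Their marginals equal $\sigma$ on sets avoiding $\{i,j\}$ and vanish elsewhere. Symmetry and~\eqref{eq:own} give
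\[
\sum_{S\in X_i\cap X_j}|p_i(S)-p_j(S)|\le187\tau.
\]
For $|S|<K$, let $p(S)$ be the average of $p_j(S)$ over $j\notin S$. There are at least $N/2$ such $j$, so $\sum_{S\in X_i}|p_i(S)-p(S)|\le374\tau$. Together with~\eqref{eq:own}, this proves~\eqref{eq:repr}.

\emph{Conservation.} For $y\in[0,1)$, the game $P_y=\lfloor P+y\rfloor$ lies in $\cD$ and is $j$-simple for every $j$. Summing~\eqref{eq:repr} over clients and using the balance hypothesis gives~\eqref{eq:conserve} for $P_y$. The expression inside the absolute value is linear in the game, and $\int_0^1P_y\,dy=P$. So~\eqref{eq:conserve} holds for $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $\xi=\sgn(\psi_i(v)-\phi_i(v))$, which is a function of the seed. Define the deterministic map $D(u)=\E[\xi\,(\psi(u)-\phi(u))]$ on $\cD$. Since $|\xi|\le1$ and $\phi$ is exactly fair, $D$ satisfies the hypotheses of Proposition~\ref{prop:weights} with $\beta=0$. Let $p$ be its weights. The quantity to be bounded is $D_i(v)$.

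Put $P(S)=-W(S)/(N-|S|)$ for $S\not\ni i$, and $P(S)=0$ for $S\ni i$. Then $\Delta_+P(S)=0$ when $i\in S$ or $|S|\ge K$. For $S\in X_i$,
\[
\Delta_+P(S)=W(S)-\frac1{N-|S|-1}\sum_{j\notin S+i}W(S+j)=\Delta_iv(S).
\]
Moreover, $P$ vanishes on sizes at least $K$, and $|P|\le2\Lambda/N$ with $\Lambda=\Lambda_i(v)$. Hence~\eqref{eq:conserve} applies to the game $\frac N{4(1+\Lambda)}(P-P(\emptyset))$, and gives
\[
\Bigl|\sum_{S\not\ni i}p(S)\Delta_iv(S)\Bigr|\le C\tau(1+\Lambda).
\]
The claim now follows from~\eqref{eq:repr}.
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}

In the first three subsections, $\psi'$ is the $\tau$-fair rule on $\cL_K$ given by Proposition~\ref{prop:reduce}, so that $\tau=CK^{1+\alpha/2}\epsilon$.

\subsection{Width on $\Fsc$ and $\F_1$}
If $m>N/4$, the bounds follow from Assumption~\ref{ass:range}. Otherwise take $K=2m$ and
\[
v_i(S)=\min\bigl\{m,\ (|S\setminus\{i\}|-m)_+\bigr\}\in\cL_K.
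\]
Client $i$ is null in $v_i$. All these games vanish on sizes at most $m$ and equal $m$ at $I$. For each seed, $\psi'$ therefore gives the same output on all of them. Every coordinate of that output has expected absolute value at most $\tau$, so balance gives $m\le2N\tau$. Thus
\begin{equation}\label{eq:widthfair}
N\epsilon\ge c\,m^{-\alpha/2}\qquad\text{for }1\le m\le N/4.
\end{equation}

\subsection{Deterministic Evaluations on $\Fsc$ and $\F_1$}
Let $b=N^{1/3}$ and $9\le K\le N^{1/3}$. Let $\mathcal R$ consist of $\emptyset$ and the coalitions of size at most $K$ that $\psi'$ evaluates on the zero game. We show that
\begin{equation}\label{eq:claim}
|\mathcal R|\le b^{K/2-1}\quad\Longrightarrow\quad K/2\le2+CN\tau.
\end{equation}
Let $p$ be the weights of $\psi'$ from Proposition~\ref{prop:weights}, with $\beta=1$. Call $S$ \emph{covered} if it is contained in a member of $\mathcal R$.

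\emph{Step 1: uncovered sets carry little weight.} Fix $i$. Let $g=\sgn p$ on the uncovered sets of $X_i$, and $g=0$ on the rest. The game $v_{i,g}$ vanishes on every coalition evaluated on the zero game. So $\psi'(v_{i,g})=\psi'(0)$, whose coordinates are at most $\tau$ in absolute value. By~\eqref{eq:repr}, the uncovered sets of $X_i$ have total absolute weight at most $C\tau$. Every set of size below $K$ lies in $X_i$ for at least $N/2$ values of $i$. Summing over $i$ yields
\begin{equation}\label{eq:uncovered}
\sum_{S\text{ uncovered}}|p(S)|\le C\tau.
\end{equation}

\emph{Step 2: the total weight.} Fix $i$ and $k<K$. Let $g=\sgn p$ on the $k$-element sets of $X_i$, and $g=0$ on the rest. Then $\Lambda_i(v_{i,g})\le1$ and $|\phi_i(v_{i,g})|\le1/N$. By~\eqref{eq:repr} and Proposition~\ref{prop:local}, these sets have total absolute weight at most $1/N+C\tau$. Summing over $i$ and $k$ yields
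\begin{equation}\label{eq:total}
\sum_S|p(S)|\le K\Bigl(\frac2N+C\tau\Bigr).
\end{equation}

\emph{Step 3: description length.} Define
\[
\kappa(S)=-\log_b\Bigl(\frac1{|\mathcal R|}\sum_{R\in\mathcal R}b^{-|S\setminus R|}\Bigr),\qquad
\omega_S(j)=\frac{\sum_{R\in\mathcal R,\,R\ni j}b^{-|S\setminus R|}}{\sum_{R\in\mathcal R}b^{-|S\setminus R|}}.
\]
Then $\kappa(\emptyset)=0$, and $\sum_j\omega_S(j)\le K$ because the members of $\mathcal R$ have size at most $K$. Adding $j\notin S$ divides a term of the sum by $b$ exactly when $j\notin R$. Hence
\begin{equation}\label{eq:increment}
\kappa(S+j)-\kappa(S)=1-\log_b\bigl(1+(b-1)\omega_S(j)\bigr)\in[0,1].
\end{equation}
Under the hypothesis of~\eqref{eq:claim}, a covered set has $\kappa(S)\le\log_b|\mathcal R|\le K/2-1$.

\emph{Step 4: the test game.} Let
\[
P(S)=\min\Bigl\{\frac K2,\ |S|-\min\Bigl\{\kappa(S),\frac K2\Bigr\}\Bigr\}.
\]
We have $P(\emptyset)=0$ and $P(S)=K/2$ for $|S|\ge K$. By~\eqref{eq:increment}, all marginals of $P$ lie in $[0,1]$. So~\eqref{eq:conserve} applies, and $0\le\Delta_+P\le N$ everywhere. If $S$ is covered, then $\kappa(S+j)\le K/2$, and so
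\[
\Delta_jP(S)\le\log_b\bigl(1+(b-1)\omega_S(j)\bigr)\le b\,\omega_S(j).
\]
Thus $\Delta_+P(S)\le bK$ on covered sets. Combining~\eqref{eq:conserve}, \eqref{eq:uncovered} and~\eqref{eq:total} with $bK^2\le N$, we get
\[
\frac K2\le CN\tau+N\cdot C\tau+bK\cdot K\Bigl(\frac2N+C\tau\Bigr)\le2+CN\tau.
\]
This proves~\eqref{eq:claim}.

Now take $K=\lfloor(c_1/\delta)^{2/\alpha}\rfloor$. Since $N\tau=C\delta K^{1+\alpha/2}$, a small absolute constant $c_1\le1$ makes the term $CN\tau$ in~\eqref{eq:claim} at most $K/4$. Assumption~\ref{ass:range} gives $9\le K\le N^{1/3}$, so the conclusion of~\eqref{eq:claim} fails. Therefore $Q+1\ge|\mathcal R|>N^{(K/2-1)/3}$, as required.

\subsection{Randomized Evaluations on $\Fsc$ and $\F_1$}
We use a standard testing bound. Suppose the nonzero values of a game are independent signs. Under $\mathbb P_0$ they are unbiased. Under $\mathbb P_1$, those in a family $\mathcal E$ have mean $\rho\le\frac12$ instead. By the chain rule, the Kullback--Leibler divergence between the two laws of an algorithm's transcript is at most $-\frac n2\ln(1-\rho^2)\le n\rho^2$. Here $n$ is the expected number of evaluations in $\mathcal E$ under $\mathbb P_0$. If the algorithm identifies each law with probability at least $\frac34$, Pinsker's inequality gives
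\begin{equation}\label{eq:test}
n\ge\frac1{2\rho^2}.
\end{equation}

It suffices to treat $\Fsc$, since $\Fsc\subseteq\F_1$. Take $K=3$, so that $\tau=C\epsilon$. Let $v$ have independent signs on the two-element coalitions and vanish elsewhere. For every $i$, this game is $i$-simple, $\Lambda_i(v)\le3$, and
\[
N\phi_i(v)=\operatorname{avg}\{v(S):|S|=2,\ i\in S\}-\operatorname{avg}\{v(S):|S|=2,\ i\notin S\}.
\]
Under $\mathbb P_0$, some client $i$ belongs in expectation to at most $2Q/N$ evaluated pairs. Let $\mathcal E$ be the family of pairs containing this client.

The mean of $N\phi_i(v)$ is $0$ under $\mathbb P_0$ and $\rho$ under $\mathbb P_1$. Its standard deviation is at most $2/\sqrt{N-1}\le\delta$. By Proposition~\ref{prop:local}, $N\psi_i'(v)$ has expected distance at most $C_1\delta$ from that mean under either law. Take $\rho=8C_1\delta\le\frac12$. By Markov's inequality, comparing $N\psi'_i(v)$ with $\rho/2$ identifies each law with probability at least $\frac34$. Now~\eqref{eq:test} gives $Q\ge N/(4\rho^2)=cN/\delta^2$.

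\subsection{Bounded Utilities}
Take $K=\lfloor N/2\rfloor$. We apply Proposition~\ref{prop:local} to $\psi$ itself, with $\cD=\cL_K\cap\F_0$ and $\tau=\epsilon$.

\emph{Width and deterministic evaluations.} Let $g$ be the indicator of a fraction $\lambda$ of the $(K-1)$-subsets of $I\setminus\{1\}$. Then $\phi_1(v_{1,g})=\lambda/N$ and $\Lambda_1(v_{1,g})\le1$. If $\psi(v_{1,g})=\psi(0)$ for every seed, it follows that $\lambda\le C\delta\le\frac12$. A rule of width below $K$ would have this property with $\lambda=1$, so $m\ge K$. For a deterministic rule, let $g(S)=1$ exactly when $S+1$ is not evaluated on the zero game. This gives $Q\ge\frac12\binom{N-1}{K-1}\ge c\,2^N/\sqrt N$.

\emph{Randomized evaluations.} Let $v=v_{1,g}$, where $g$ has independent signs on the sets of $X_1$ of size at least $N/4$ and vanishes elsewhere. All signs have mean $0$ under $\mathbb P_0$, and mean $\rho\le1/N$ under $\mathbb P_1$.

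We claim that $\E\Lambda_1(v)\le6$ under both laws. Fix $S\in X_1$ and let $n'=N-1-|S|\ge N/2$. The term $k=|S|$ of $W(S)$ is at most $1$ in absolute value. The other terms form a weighted sum of independent signs. Its mean lies in $[0,1]$, and its squared coefficients sum to at most
\[
\sum_{l=1}^{n'-1}\binom{n'}l^{-1}\le\frac4{n'}\le\frac8N.
\]
By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected largest absolute deviation over the at most $2^N$ sets $S$ is at most $\sqrt{(16/N)\ln2^{N+1}}\le4$. This proves the claim.

The mean of $\phi_1(v)$ is $0$ under $\mathbb P_0$ and at least $\rho/5$ under $\mathbb P_1$. Its standard deviation is at most $\binom{N-1}{\lceil N/4\rceil}^{-1/2}\le\epsilon$. So $\psi_1(v)$ has expected distance at most $C_2\epsilon$ from that mean under either law. Take $\rho=40C_2\epsilon$, which is at most $1/N$ for small $\delta_0$. Comparing $\psi_1(v)$ with $\rho/10$ identifies each law with probability at least $\frac34$. Now~\eqref{eq:test} gives $Q\ge c/\epsilon^2=cN^2/\delta^2$. \qed

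\section{Proofs for Theorem~\ref{thm:acc} and Corollary~\ref{cor:completion}}

\subsection{Upper Bounds}
Exact computation has width below $N$ and uses at most $2^N$ evaluations.

On $\F_2$, the rule $\hat\psi^{N,M}$ with $M=\lceil C/\delta^2\rceil$ is $\epsilon$-accurate by Proposition~\ref{prop:sample}. For deterministic rules, take $m\le n\le N$ and output
\[
\frac1N\Bigl(\sum_{k<m}\Delta_i^kU+(H_N-H_m)\,n\,\Delta_i^{n-1}U\Bigr).
\]
By Lemma~\ref{lem:marginal}, the error is at most
\[
\frac CN\sum_{k=m}^{N-1}\frac1{k+1}\Bigl(\frac1{\sqrt{k+1}}+\frac1{\sqrt n}\Bigr)\le\frac CN\Bigl(\frac1{\sqrt m}+\frac{\log N}{\sqrt n}\Bigr).
\]
The choice $n=m=\lceil C\delta^{-2}\log^2N\rceil$ gives the width bound. The choice $n=N$ and $m=\lceil C/\delta^2\rceil$ gives $N^{O(1/\delta^2)}$ evaluations.

On $\F_1$ we have $|\Delta_iU(S)|\le8/(|S|+1)$. Draw $k$ with probability $1/((k+1)H_N)$, and then a uniform $k$-subset $S$ of $I\setminus\{i\}$. The variable $(k+1)H_N\Delta_iU(S)$ has mean $N\phi_i(U)$ and absolute value at most $8H_N$. So $O(\delta^{-2}\log^2N)$ samples per client suffice.

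On $\F_0$, comparing the coefficients of each $U(S)$ shows that
\[
\phi_i(U)=\frac{U(I)}N+\sum_{k=1}^{N-1}\frac N{k(N-k)}\,\E_{|S|=k}\Bigl[U(S)\Bigl(\one[i\in S]-\frac kN\Bigr)\Bigr].
\]
Draw $k$ with probability proportional to $(k(N-k))^{-1/2}$, and then a uniform $k$-subset $S$ of $I$. The importance-weighted term is unbiased for the sum. Its second moment is at most $16\bigl(\sum_k(k(N-k))^{-1/2}\bigr)^2\le16\pi^2$. One evaluation serves all clients, so $O(\epsilon^{-2})$ evaluations suffice.

\subsection{Lower Bounds}
An $\epsilon$-accurate rule is $3\epsilon$-fair. After decreasing $\delta_0$, Theorem~\ref{thm:lower} thus gives the bounds for $\F_0$ and all bounds on randomized evaluations. For the rest we use that an $\epsilon$-accurate rule must distinguish games whose Shapley values differ by more than $2\epsilon$.

\emph{Lipschitz losses.} Let $\cQ$ be the family that a deterministic rule evaluates on the zero game. Put $U(S)=1/N$ if $1\in S$, $N/4\le|S|\le N/2$ and $S\notin\cQ$, and $U(S)=0$ otherwise. By~\eqref{eq:dist} and~\eqref{eq:mcshane}, $U\in\F_1$. If $|\cQ|\le\frac12\binom{N-1}{\lceil N/4\rceil-1}$, then $\phi_1(U)\ge1/(10N)>2\epsilon$, although the rule cannot distinguish $U$ from zero. So $|\cQ|=2^{\Omega(N)}$. The same game with $\cQ=\emptyset$ defeats every rule of width below $N/4$, randomized or not.

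\emph{Strongly convex losses.} Let $K\le N$, let $v\in\cL_{4K}$ vanish on sizes at most $K$, and let $\lambda\in\{0,1/N\}$. Set
\[
u(S)=v(S)\bigl(\langle e_1,x_S\rangle-\lambda\bigr),\qquad g_S=v(S)e_1.
\]
Then
\[
u(S)-u(R)-\langle g_R,x_S-x_R\rangle=\bigl(v(S)-v(R)\bigr)\bigl(\langle e_1,x_S\rangle-\lambda\bigr).
\]
If $v(S)\ne v(R)$, one of the two sets has size above $K$, and so $|\langle e_1,x_S\rangle-\lambda|\le1/K+d(S,R)$. The two bounds of Lemma~\ref{lem:geometry} now verify the hypotheses of Lemma~\ref{lem:realize} with $J=CK^{3/2}$. Thus $q+cK^{-3/2}u\in\Fsc$. If the rule cannot distinguish this game from $q$, then
\begin{equation}\label{eq:fool}
\epsilon\ge cK^{-3/2}\phi_1(u).
\end{equation}

For a rule of width $m\le N/4$, take $K=m$, $\lambda=1/N$ and $v(S)=\min\{K,(|S|-K)_+\}$. Then $u$ vanishes at $I$ and on sizes at most $m$. Also $N\phi_1(u)\ge K\sum_{k=2K}^N\frac1k-\frac KN\ge K\ln\frac N{2K}$. By~\eqref{eq:fool},
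\begin{equation}\label{eq:widthacc}
N\epsilon\ge\frac c{\sqrt m}\,\ln\frac N{2m}\qquad\text{for }1\le m\le N/4.
\end{equation}
If $m\le\sqrt N$, this gives $m\ge c\delta^{-2}\log^2N$. If $m>\sqrt N$, the same bound follows from Assumption~\ref{ass:range}.

For a deterministic rule, let $\cQ$ be the family evaluated on $q$, and let $K\le N^{1/3}/4$. Take $\lambda=0$ and
\[
v(S)=\min\Bigl\{K,\ (|S|-K)_+,\ (4K-|S|)_+,\ \min_{R\in\cQ}|S\triangle R|\Bigr\}.
\]
Then $u$ vanishes on $\cQ$. Suppose $|\cQ|\le\frac12N^{K/3}$. At most $|\cQ|N^K\le\frac12N^{4K/3}$ sets differ from a member of $\cQ$ in fewer than $K$ elements. For each $k$ with $2K<k\le3K$, at least $\binom{N-1}{2K}\ge N^{4K/3}$ sets of size $k$ contain client $1$. So $v=K$ on at least half of them. Since $\Delta_1u(S)=v(S+1)/(|S|+1)\ge0$, we obtain $N\phi_1(u)\ge K/6$, and~\eqref{eq:fool} gives $\delta\ge cK^{-1/2}$. This is false for $K=\lfloor c_2/\delta^2\rfloor$ with a small absolute constant $c_2\le\frac14$. Hence $|\cQ|\ge N^{c/\delta^2}$. \qed

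\begin{proof}[Proof of Corollary~\ref{cor:completion}]
On $\Fsc$ the first row of the utility matrix is zero and the second is $U$. The method is therefore a rule of width at most $m$, with any random selection of clients included in its seed. Apply~\eqref{eq:widthfair} with $\alpha=2$, and~\eqref{eq:widthacc}. Neither inequality uses Assumption~\ref{ass:range}.
\end{proof}

\end{document}
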